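# Bandwidth Gain of In-Network Computing for Collective Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Switches that multicast or reduce do not improve the optimal bandwidth runtime of allgather on Eulerian topologies. We ask how much they can improve other collectives. For pipeline schedules that copy and add, we determine the worst-case gain on full-duplex topologies with $N$ compute nodes, up to a power of $\log\log N$. We construct a collective of partial sums that copying and adding switches finish $\Omega(\log N/(\log\log N)^5)$ times faster than every such schedule whose switches only forward. Conversely, known results on 0-extension imply that no elementwise collective gains more than $O(\log N/\log\log N)$ on these topologies, whatever the switches compute.

Two further bounds allow coding at the compute nodes. On a hypercube, a nonlinear collective on real words gains $\Theta(\sqrt{\log N})$ against all smooth codes. On an Eulerian topology with one-way links, concurrent broadcasts gain $\Omega(N^{1/3})$ against all finite-alphabet codes.

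## 1 Introduction

Zhao and Krishnamurthy [1] proved that allgather meets its cut bound on every Eulerian topology, using switches that only forward. As a by-product, more capable switches add no bandwidth for that collective. This paper studies how far the by-product extends. In §1.1, we fix the cost model. In §1.2, we state the results. In §1.3, we describe the obstacle that makes computing switches useful.

### 1.1 Cost Model

A topology $G=(V_s\cup V_c,E)$ has switch nodes $V_s$, compute nodes $V_c$, and link bandwidths $b_e$. Let $N=|V_c|$. The topology is *full-duplex* if every link has a reverse link of equal bandwidth. It is *Eulerian* if every node has equal ingress and egress bandwidth.

A *collective* has finitely many inputs and outputs, each located at a compute node. Each input is a long vector of words, and each output is a fixed function of the inputs, applied elementwise. In a *sum collective*, output $o$ is $\sum_{i\in A(o)}x_i$ for a prescribed set $A(o)$ of inputs. Allgather, reduce-scatter, allreduce and scan are examples.

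A *plan* processes a batch of elements by a fixed finite sequence of steps. Each step either computes a word from words held at one node or sends a word over a link. A *schedule* is a distribution over plans, specifying the fraction of elements that each plan handles. If link $e$ carries $h_e$ words per element on average, the pipelined *runtime* is
$$T=\max_{e\in E}h_e/b_e .$$
Latency and local computation are free. A mixture of plans with rational weights is itself a plan on a larger batch.

A schedule is *host-based* if every word entering a switch leaves it unchanged on exactly one link. Its traffic then consists of *transfers* along paths between distinct compute nodes. We consider three classes of local operations.

- **Copy-add.** The only operation is the addition of two words, and outputs must be correct as formal sums. There is no subtraction. A word mixing different elements is useless, so batches have one element. This class contains the tree schedules of [1, 2] and corresponds to Yang's placed merge-copy graphs [3].
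- **Smooth.** Words are real numbers, and a node may apply any $C^\infty$ function to all the words it holds. This includes linear and polynomial coding across elements.
- **Arbitrary.** Words lie in a finite alphabet, and a node may apply any function.

Within a class, the *gain* of a collective is its optimal host-based runtime divided by its optimal runtime when switches may also copy and compute.

### 1.2 In-Network Gain

On Eulerian topologies, the gain is 1 for allgather [1], also with unequal shards [3]. For allreduce, reducing in the switches can halve the traffic [3, 4]. We know of no earlier example of an unbounded gain over the best host-based schedule on full-duplex topologies. Our main result provides one.

**Theorem 1.** *For every large $N$, there are a full-duplex topology with at most $N$ compute nodes and a sum collective with the following properties. Some copy-add schedule has runtime 1. Every host-based copy-add schedule has runtime $\Omega(\log N/(\log\log N)^5)$.*

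This is nearly the largest gain possible, even for fully programmable switches.

**Theorem 2.** *On a full-duplex topology, every schedule with runtime $T$ can be converted into a host-based schedule that uses the same local operations and has runtime $O(\log N/\log\log N)\cdot T$.*

Thus the worst-case gain of copy-add schedules on full-duplex topologies is $(\log N)^{1-o(1)}$. Theorem 2 is a short application of known results; the lower bounds are the contribution of this paper.

Theorem 1 does not cover compute nodes that subtract or code. Appendix A shows that, for a nonlinear collective, the gain remains unbounded under smooth coding. Appendix B shows that Theorem 2 fails by a polynomial factor if "full-duplex" is weakened to "Eulerian".

### 1.3 Local-or-Remote Dilemma

The following picture is only motivation. Connect the switches by a regular graph of degree $\Delta$ and large girth. Attach one compute node to each switch, and give all links unit bandwidth. Each compute node wants the sum of the inputs at the neighboring switches. Switches that copy and add do this in time 1.

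Without them, the sums can be formed near their destinations. Nearby sums share few inputs, so each access link then carries about $\Delta$ words. Alternatively, many sums can be formed at one remote node. Words then travel across the graph, which costs about $\mathrm{diameter}/\Delta$. The two costs balance near $\sqrt{\log N}$.

To approach $\log N$, we pose this dilemma at about $\log\log N$ scales at once. A cheap schedule must gather the work of the smallest clusters at a few nodes. This forces it to gather the work of the next larger clusters, and so on. In the end, all the work sits near a few nodes, far from most outputs.

## 2 Construction Design

The argument has four parts.

- §2.1: Simulate the switches on compute nodes, which gives Theorem 2.
- §2.2: Build a hierarchical topology in which every small set looks almost like a tree.
- §2.3: Build a sum collective that passes through every level of the hierarchy.
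- §2.4: Show that a cheap host-based plan concentrates its additions near a few nodes.

The closest earlier work concerns *0-extension*, the problem of assigning each vertex of a graph to one terminal at low cost. Călinescu, Karloff and Rabani [5] proved an $\Omega(\sqrt{\log N})$ integrality gap for it, and Schwartz and Tur [6] raised the exponent to $2/3$. Chen and Zhu [7] recently gave almost tight hardness of approximation. Our topology iterates a variant of the randomized graph extension of [6], with capacities inversely proportional to lengths as in that paper. Our use of local sparsity follows Arora et al. [8] and Mendel and Naor [9].

We claim nothing new about 0-extension itself, and a gap for it does not by itself give Theorem 1. Such a gap rules out assigning each step of one fixed computation to one compute node. A schedule may instead compute a partial sum several times, split it into shares, or bracket the additions so that it is never formed. The main work here is to design a collective for which none of these helps, and to recover enough geometry from an arbitrary plan.

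**Notation.** Let $t$ be a sufficiently large integer, and set
$$\gamma=64^t,\quad D=\gamma^{6t},\quad \beta=D^{5000\gamma},\quad B_j=\beta^{t+1-j}\ \ (1\le j\le t),$$
$$\delta=\gamma^{-2},\quad \sigma=\gamma^{-5},\quad \kappa=\gamma^{-5t-2},\quad \eta=\frac1{1024\gamma}.$$
Let $\ell_j=64^j$ for $1\le j\le t+1$, and $\ell_0=L=\ell_{t+1}=64\gamma$. Let $n\ge\beta$ be a multiple of $D$, chosen last and sufficiently large. Put $a_j=nL/\ell_j$ for $0\le j\le t+1$. In particular, $a_0=a_{t+1}=n$. Deferred proofs are in Appendix C.

### 2.1 Switch Simulation

We use the following rounding theorem.

**Theorem 3** (Fakcharoenphol, Harrelson, Rao and Talwar [10]). *There is $\alpha_N=O(\log N/\log\log N)$ with the following property. Let $d$ be a pseudometric on a finite set $V$, let $V_c\subseteq V$ have size $N$, and let $b_{uv}\ge0$. Then some map $f:V\to V_c$ fixing $V_c$ satisfies*
$$\sum b_{uv}\,d(f(u),f(v))\le\alpha_N\sum b_{uv}\,d(u,v).$$

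We let compute node $f(u)$ execute the steps of node $u$. Minimax turns Theorem 3 into a distribution over maps $f$ that overloads no link by more than $\alpha_N$. This is the argument used for vertex flow sparsifiers [11, 12, 13]. Since a collective acts elementwise, different batches can use different maps.

### 2.2 Topology Construction

We build directed multigraphs $\Gamma_{t+1},\Gamma_t,\dots,\Gamma_1$, with vertex sets $V_j$. The graph $\Gamma_{t+1}$ is a single vertex. To obtain $\Gamma_j$ from $\Gamma_{j+1}$:

1. Add $D$ loops at each vertex, with *level* $j$ and *labels* $1,\dots,D$.
2. Set $V_j=V_{j+1}\times[B_j]$.
3. Replace each edge or loop $u\to v$ by the edges $(u,\pi(x))\to(v,x)$ for $x\in[B_j]$, using an independent uniformly random permutation $\pi$. The new edges inherit its level and label.

Each vertex of $\Gamma_j$ has one incoming and one outgoing edge for every level in $\{j,\dots,t\}$ and every label. A set $\{u\}\times[B_j]$ is a *fiber*. Level-$j$ edges stay inside fibers. We write $[z]_j$ for the projection of a vertex $z$ to $V_j$.

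The switches of $G$ are the vertices of $\Gamma_1$. Each level-$j$ edge becomes a full-duplex link of bandwidth $a_j/D$. Each switch has one compute node, attached by a full-duplex *access link* of bandwidth $n$. We name a compute node by its switch, and here $N=|V_1|$.

We need two properties of these graphs. The first is expansion. Maps $f_1,\dots,f_D:\mathcal Y\to\mathcal X$ form a *sampler* if, for every $S\subseteq\mathcal X$ with $|S|\le\sigma|\mathcal X|$, at most $\kappa|S||\mathcal Y|/|\mathcal X|$ elements $y$ have $f_k(y)\in S$ for $\delta D$ or more labels $k$. A map is *balanced* if the preimages of all points have equal size.

**Lemma 4.** *If $|\mathcal X|$ divides $|\mathcal Y|$, then $D$ independent uniformly random balanced maps form a sampler with probability at least $1-|\mathcal X|^{-t^2}$.*

In each fiber of $\Gamma_j$, we apply this with $f_k(y)$ the tail of the level-$j$ edge of label $k$ entering $y$.

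The second property is local sparsity. Paths and cycles ignore edge directions. The *cycle rank* of a connected graph is its number of edges, minus its number of vertices, plus one. For $j<t$, put $E_j=128\gamma DB_{j+1}$. A vertex of $\Gamma_j$ is *dense* if it lies in a connected subgraph with $h\le E_j$ edges and cycle rank greater than $\eta h$. A vertex is *bad* if it or one of its projections is dense.

**Lemma 5.** *With probability $1-o(1)$ as $t\to\infty$, at most $N/D$ switches are bad.*

We assign lengths to links, for use in the analysis only. Access links have length $L$. A level-$j$ edge has length $\ell_j$ in both directions, unless its tail is bad, in which case it has length $2\gamma L$.

Let $\Gamma_j^\circ$ consist of the edges of $\Gamma_j$ whose tails are not bad, with length $\ell_i$ on level $i$. For $p,q\in V_1$, let $d_j(p,q)$ be the distance from $[p]_j$ to $[q]_j$ in $\Gamma_j^\circ$, possibly infinite. Projection does not lengthen paths, so
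$$d_1\ge d_2\ge\dots\ge d_t.$$
A transfer from $p$ to $q$ of length at most $\gamma L$ uses no edge with a bad tail. Its length is therefore at least $d_1(p,q)$.

Call a pseudometric on $V_1$ *$(r,h)$-separable* if the following holds. For any $h$ or fewer pairs, each at distance at most $r$, some partition into parts of diameter at most $16r$ separates at most a quarter of the pairs. Pairs may be repeated. The discrete metric is $(0,h)$-separable for every $h$.

**Lemma 6.** *For $2\le j\le t$, the pseudometric $d_{j-1}$ is $(2\gamma\ell_j,\,DB_j)$-separable.*

### 2.3 Collective Construction

The collective is described by a layered graph of *items*. Layer 0 consists of $n$ inputs at each compute node. For $1\le j\le t+1$, layer $j$ has $a_j$ items at each switch. Each of these is the sum of $D$ *children* in layer $j-1$, one for each label $k$.

- For layer 1 at switch $z$, the $k$-th children are given by a random balanced map to the inputs at $z$.
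- For $1\le j\le t$, the layer-$j$ items at a switch are divided equally among its outgoing level-$j$ edges. For layer $j+1$ at switch $z$, the $k$-th children are given by a random balanced map to the items on the level-$j$ edge of label $k$ entering $z$.

All these maps are independent and uniform. They exist because $a_1/n=\gamma$ and $a_{j+1}/(a_j/D)=D/64$ are integers. The items in layer $t+1$ at $z$ are the outputs of compute node $z$.

We *discard* an output if it or one of its descendants lies on an undirected cycle of length at most $4(t+1)$. The descendants of a retained output $o$ form a tree $\mathcal T_o$, whose leaves form a set $A(o)$ of inputs. The collective asks for the retained outputs.

**Lemma 7.** *With probability $1-o(1)$ as $n\to\infty$, at most a tenth of the outputs are discarded. If $\emptyset\ne S\subseteq A(o)\cap A(o')$ for retained outputs $o,o'$, then $S$ has the same lowest common ancestor in $\mathcal T_o$ and $\mathcal T_{o'}$.*

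We call this common ancestor the *anchor* of $S$.

There are at most $N=\beta^{t(t+1)/2}$ fibers and $N$ switches. By Lemma 4, the maps in all fibers, and the layer-1 maps at all switches, are samplers except with probability $2N\beta^{-t^2}=o(1)$. We fix an outcome in which they are samplers and the conclusions of Lemmas 5 and 7 hold.

### 2.4 Concentration of Host-Based Plans

Fix any host-based copy-add plan. Its *cost* is the total length of its transfers. The *support* of a word is the set of inputs occurring in it.

For each retained $o$ and each $i\in A(o)$, fix a chain of steps through which $x_i$ contributes to $o$. Every word on this chain has a support that contains $i$ and is contained in $A(o)$. We *charge* each transfer lying on some chain to the anchor of its support. By Lemma 7, it is charged only once. Let $c(w)$ be the total length charged to item $w$. Every transfer has length at least $2L$, so at most $c(w)/2L$ transfers are charged to $w$.

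Choose $w_{t+1}$ uniformly among all outputs, including discarded ones. Descend to $w_t,\dots,w_0$ by choosing independent uniform labels. Since the maps are balanced, each $w_j$ is uniform in its layer. Let $z_j$ be the switch of $w_j$, and define the event
$$\mathcal A:\qquad w_{t+1}\text{ is retained, and }c(w_j)\le\gamma\ell_j\text{ for all }0\le j\le t+1 .$$

Suppose $\mathcal A$ holds, and follow the chain from $w_0$ to $w_{t+1}$. Supports grow along it, so anchors move up the path $w_0,\dots,w_{t+1}$. For $1\le j\le t+1$, let $Q_j$ be the compute node where the anchor first reaches layer $j$ or higher. Put $Q_{t+2}=z_{t+1}$. Transfers do not change supports, which gives three facts.

- **(F1)** $Q_1$ is $z_0$ or the receiver of a transfer charged to $w_0$.
- **(F2)** All transfers on the chain between $Q_j$ and $Q_{j+1}$ are charged to $w_j$. Hence $d_1(Q_j,Q_{j+1})\le\gamma\ell_j$. Moreover $Q_2=Q_1$, because $\gamma\ell_1<2L$.
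- **(F3)** $Q_j$ is $z_{t+1}$ or the sender of a transfer charged to one of $w_j,\dots,w_{t+1}$. These candidates depend only on $w_j,\dots,w_{t+1}$. Their number is at most $1+\sum_{i=1}^{t+1}\gamma\ell_i/2L\le2\gamma$.

Fact (F3) is what limits recomputation and splitting. An item has $D$ children but at most $2\gamma$ candidate nodes, so a typical child shares its node with many siblings. The next lemma turns this into a statement about a whole fiber.

**Lemma 8.** *Let $f_1,\dots,f_D:\mathcal Y\to\mathcal X$ be a sampler, and let $d$ be $(r,D|\mathcal Y|)$-separable. Give each $x\in\mathcal X$ a list $\Lambda(x)\subseteq V_1$ of size at most $m$. Call $p$* popular *for $y$ if $d(p,\Lambda(f_k(y)))\le r$ for at least $2\delta D$ labels $k$.*

*Then there is a list $\Lambda^*$ of size at most $m/\sigma$ with the following property. For all but $2\kappa m|\mathcal Y|$ elements $y$, every point popular for $y$ is within distance $32r$ of $\Lambda^*$.*

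Applying the lemma once per layer places almost every $Q_{t+1}$ near one short list. Most outputs are far from that list, which yields the following.

**Proposition 9.** *For every host-based copy-add plan, $\Pr[\mathcal A]<1/4$.*

## 3 Runtime Analysis

In this section, we complete the proof of Theorem 1.

**In-Network Schedule.** Send each input to its switch. Form each item at its own switch, and send it once over the edge to which it is assigned. Send each output to its compute node. Every link carries at most as many words as its bandwidth, so the runtime is at most 1.

**Host-Based Schedules.** Layer $j$ has $Na_j$ items, and $a_j\ell_j=nL$. For any host-based copy-add plan, Proposition 9 and Markov's inequality give
$$\frac34<\Pr[\neg\mathcal A]\le\frac1{10}+\sum_{j=0}^{t+1}\frac{\sum_{w\text{ in layer }j}c(w)}{Na_j\cdot\gamma\ell_j}\le\frac1{10}+\frac{\mathrm{cost}}{\gamma NnL}.$$
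So every such plan costs more than $\gamma NnL/2$.

Let $W$ be the sum of bandwidth times length over all directed links. Access links contribute $2NnL$. At each level, edges whose tails are not bad contribute at most $2NnL$. The other edges contribute at most
$$\frac ND\cdot2\sum_{j=1}^ta_j\cdot2\gamma L\le\frac{8\gamma^2}{D}NnL\le NnL .$$
Thus $W\le(2t+3)NnL$. A schedule with runtime $T$ has expected cost at most $TW$, and therefore
$$T\ge\frac{\gamma}{4t+6}.$$

**Topology Size.** We have $\log N=\frac{t(t+1)}2\cdot5000\gamma\log D=\Theta(\gamma t^4)$. Hence $t=\Theta(\log\log N)$, and
$$T=\Omega\!\left(\frac{\log N}{(\log\log N)^5}\right).$$
Increasing $t$ by one multiplies $\log N$ by a bounded factor, so the theorem holds for every large $N$. ∎

The result is asymptotic. The constants and the number of inputs are very large, and we make no claim about gains on deployed fabrics.

## Appendix A: Coding at Compute Nodes

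With coding, a word no longer has a meaningful support. We show that the gain is still unbounded for a suitable nonlinear collective. The smooth model goes back to Abelson [14]. The geometry resembles hypercube examples for Lipschitz extension [15], and the use of algebraically independent coefficients is classical in algebraic complexity [16].

Let $s\ge2$ and $m=s^2$. The switches form the hypercube $\{0,1\}^m$, with full-duplex links of bandwidth 1. Each switch has one compute node, attached by a full-duplex link of bandwidth $s$. Thus $N=2^m$ and $s=\sqrt{\log_2N}$.

Fix an analytic function $g:\mathbb R^m\to\mathbb R$ whose Taylor coefficients at 0 are algebraically independent over $\mathbb Q$. One can choose the coefficients one at a time, decaying rapidly. For each element, node $u$ holds $x_u\in\mathbb R^s$. Define
$$\zeta_{u,c}=\sum_{a=1}^sc^{a-1}x_{u,a}\qquad(c\in[m]).$$
By the Vandermonde determinant, any $s$ of these $m$ forms are linearly independent. Writing $e_c$ for the $c$-th unit vector, node $v$ wants
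$$y_v=g(\zeta_{v+e_1,1},\dots,\zeta_{v+e_m,m}).$$

**Theorem 10.** *This collective has a smooth schedule with runtime 1. Every host-based smooth schedule for it has runtime at least $s/8-1$. No collective gains more than $s$ on this topology.*

The key step is that coding cannot spread one evaluation of $g$ over several nodes. Fix a host-based smooth plan on a batch of any size. Replace every word by its Taylor series at the zero input, and subtract constants from the transmitted words so that they vanish there.

Let $\mathbb F$ be the fraction field of the ring of real formal power series in all the input variables. Let $h_p$ be the tuple of inputs and received words of node $p$. Let $W_p$ be the $\mathbb F$-span of their gradients.

**Lemma 11.** *For each output $g(\zeta_1,\dots,\zeta_m)$ in the batch, some compute node $p$ has $\nabla\zeta_1,\dots,\nabla\zeta_m\in W_p$.*

## Appendix B: Eulerian Topologies

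The allgather theorem of [1] needs only an Eulerian topology. Once several groups broadcast concurrently, Eulerian and full-duplex topologies behave very differently.

Let $w\ge2$. Arrange $k=w(w-1)$ groups of $w$ compute nodes in a ring. Switch $i$ has a unit link from every node of group $i$ and a unit link to every node of group $i+1$, with indices modulo $k$. This topology is Eulerian, and $N=w^2(w-1)$. One *leader* in each group $i$ holds an input $x_i$, which all of group $i+1$ wants.

**Theorem 12.** *With multicasting switches, this collective has runtime 1. Every host-based schedule, with arbitrary coding over a finite alphabet, has runtime at least $(w-1)/2=\Omega(N^{1/3})$.*

The proof uses a chain-rule argument of the kind known for coding on directed cycles [17].

The following questions remain open.

1. Does Theorem 1 hold when compute nodes may subtract or use linear codes?
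2. Can the power of $\log\log N$ between Theorems 1 and 2 be removed?
3. What is the largest gain on Eulerian topologies?

## Appendix C: Proofs

**Proof of Theorem 2.** Components can be treated separately, so assume $G$ is connected. Regard each pair of opposite links as an undirected edge. A *strategy* is a map $f:V\to V_c$ fixing $V_c$, together with a simple path between $f(u)$ and $f(v)$ for each edge $uv$. Its load on $e$ is the sum of $b_{uv}$ over the edges $uv$ whose paths use $e$.

Take any lengths $\lambda_e\ge0$ with $\sum b_e\lambda_e=1$. Apply Theorem 3 to the shortest-path pseudometric, and route on shortest paths. This gives a strategy with $\sum_e\lambda_e\,\mathrm{load}_e\le\alpha_N$. By minimax, some distribution over strategies has expected load at most $\alpha_Nb_e$ on every edge.

Draw a plan and a strategy independently. Node $f(u)$ performs the steps of $u$, and each word sent from $u$ to $v$ follows the chosen path. On average, at most $Tb_{uv}$ words per element follow that path in each direction. The new schedule is host-based and has runtime at most $\alpha_NT$. ∎

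**Proof of Lemma 4.** Consider sets $S$ of size $s\ge1$, and put $\rho=|\mathcal X|/s\ge\gamma^5$. If $S$ violates the condition, there are $u=\lfloor\kappa|\mathcal Y|/\rho\rfloor+1>\kappa s$ elements with at least $\delta D$ images in $S$ each.

There are at most $(\mathrm e\rho)^s\le\rho^{2u/\kappa}$ choices of $S$, and at most $(\mathrm e\rho/\kappa)^u\le\rho^{3u/\kappa}$ choices of the elements. A random balanced map sends $h$ given points into $S$ with probability at most $\rho^{-h}$. So a fixed choice is a violation with probability at most
$$\binom D{\delta D}^u\rho^{-\delta Du}\le\Big(\frac{\mathrm e}{\delta\rho}\Big)^{\delta Du}\le\rho^{-\delta Du/2}.$$
Since $\delta D\kappa=\gamma^{t-4}$, the union bound for size $s$ is at most
$$\rho^{-(u/\kappa)(\gamma^{t-4}/2-5)}\le\rho^{-s(t^2+1)}\le|\mathcal X|^{-t^2-1}.$$
The last step uses $(|\mathcal X|/s)^s\ge|\mathcal X|$ for $1\le s\le|\mathcal X|/\mathrm e$. Sum over $s$. ∎

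**Proof of Lemma 5.** Condition on $\Gamma_{j+1}$ and fix $v\in V_j$. Every vertex has at most $2tD$ ports, named by level, label and direction.

Explore a connected subgraph with $h\le E_j$ edges from $v$. Number its vertices in order of discovery, and traverse each edge once. The exploration is specified by $h$ pairs (vertex number, port), processed in lexicographic order. The number of specifications is at most
$$\binom{(h+1)2tD}{h}\le(12tD)^h.$$

Each step reveals a new value of a random permutation or of its inverse. It reaches a previously discovered vertex with conditional probability at most
$$\frac{h+1}{B_j-h}\le\theta:=\frac{4E_j}{B_j}\le D^{2-5000\gamma}.$$
The cycle rank is the number of such steps. A rank above $\eta h$ is at least $(1+\eta h)/2$, and there are at most $2^h$ choices for which steps these are. Since $\theta^{\eta/2}\le D^{-2}$,
$$\Pr[v\text{ is dense}]\le\theta^{1/2}\sum_{h\ge1}\big(24tD\,\theta^{\eta/2}\big)^h\le\theta^{1/2}\le D^{-2}.$$
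A switch is therefore bad with probability at most $tD^{-2}$. Apply Markov's inequality. ∎

**Proof of Lemma 6.** Put $r=2\gamma\ell_j$. For each pair, take a shortest path in $\Gamma_{j-1}^\circ$. It has at most $r/\ell_{j-1}=128\gamma$ edges, so the union $U$ of the paths has at most $E_{j-1}$ edges.

No edge of $U$ has a dense tail. Hence every edge set $F\subseteq U$ contains a forest with at least $(1-\eta)|F|$ edges. By Edmonds [18], the convex hull of the forests consists of the vectors $x\ge0$ with $x(F)\le\operatorname{rank}(F)$ for all $F$. So there is a random forest containing each edge of $U$ with probability $1-\eta$. A given path loses an edge with probability at most $128\gamma\eta=1/8$.

Root each tree of the forest. Divide weighted depth into intervals of length $8r$, with a uniformly random offset. Delete every edge whose ends lie in different intervals. This cuts a surviving path with probability at most $1/8$, and leaves components of diameter at most $16r$.

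Some outcome separates at most a quarter of the pairs. Make all remaining vertices singletons, and take preimages in $V_1$. ∎

**Proof of Lemma 7.** For fixed $t$, the item graph has degree bounded independently of $n$. Expose the ball of radius $3(t+1)+1$ around an output. This takes boundedly many steps, and each reaches a previously seen item with probability $O(1/n)$. So the output is discarded with probability $O(1/n)$, and Markov's inequality gives the first claim.

Two inputs in $S$ are joined by a path of length at most $2(t+1)$ in each of $\mathcal T_o$ and $\mathcal T_{o'}$. If these paths differed, their union would contain a cycle of length at most $4(t+1)$ meeting $\mathcal T_o$. Thus $S$ spans the same subtree in both trees, and that subtree has the same top item. ∎

**Proof of Lemma 8.** Call $p$ *heavy* if its closed ball of radius $16r$ meets $\Lambda(x)$ for more than $\sigma|\mathcal X|$ elements $x$. Let $\Lambda^*$ be a maximal set of heavy points with pairwise distances greater than $32r$. Their balls are disjoint, and the lists have total size at most $m|\mathcal X|$. Hence $|\Lambda^*|\le m/\sigma$. Every heavy point is within $32r$ of $\Lambda^*$.

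Call $y$ *exceptional* if some point $p(y)$ is popular for $y$ but not heavy. It remains to count these. For each exceptional $y$, choose $2\delta D$ labels $k$ witnessing popularity. For each chosen label, pair $p(y)$ with a point of $\Lambda(f_k(y))$ within distance $r$.

Apply separability to all these pairs. For at least half of the exceptional $y$, at least $\delta D$ of their pairs are not separated.

For a part $P$, let $S_P=\{x:\Lambda(x)\cap P\ne\emptyset\}$. If $P$ contains some $p(y)$, then $|S_P|\le\sigma|\mathcal X|$, because $p(y)$ is not heavy. By the sampler property, at most $\kappa|S_P||\mathcal Y|/|\mathcal X|$ elements have $\delta D$ or more images in $S_P$. Finally, $\sum_P|S_P|\le m|\mathcal X|$. So half the number of exceptional elements is at most $\kappa m|\mathcal Y|$. ∎

**Proof of Proposition 9.** We construct lists $\Lambda_j$ of size at most $m_j=\gamma^{5j+1}$. They depend on the plan but not on the random path.

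For an input $i$ with $c(i)\le\gamma L$, let $\Lambda_0(i)$ contain its own node and the receivers of all transfers charged to it. For other inputs, let the list be empty. These lists have size at most $1+\gamma/2\le m_0$.

Step $j$, for $0\le j\le t$, applies Lemma 8 to the lists $\Lambda_j$ with the following data. The last two columns name the elements selected by the random path.

| Step | Sampler | $d$ | $r$ | $y$ | $x$ |
|---|---|---|---|---|---|
| $j=0$ | layer-1 maps at each switch | discrete | $0$ | $w_1$ | $w_0$ |
| $j=1$ | each fiber of $\Gamma_1$ | discrete | $0$ | $z_2$ | $z_1$ |
| $j\ge2$ | each fiber of $\Gamma_j$ | $d_{j-1}$ | $2\gamma\ell_j$ | $[z_{j+1}]_j$ | $[z_j]_j$ |

For $j\ge2$, separability is Lemma 6. The samplers at step $j$ are indexed by $V_{j+1}$. We thus obtain a list $\Lambda_{j+1}(X)$ of size at most $m_j/\sigma=m_{j+1}$ for each $X\in V_{j+1}$.

On $\mathcal A$, say that step $j$ *succeeds* if
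$$d\big(Q_{j+1},\Lambda_{j+1}([z_{j+1}]_{j+1})\big)\le32r,$$
with the $d$ and $r$ of that step.

Suppose $\mathcal A$ holds and all earlier steps succeed. Then
$$d(Q_{j+1},\Lambda_j(x))\le r.\tag{1}$$
For $j=0$, this is (F1). For $j=1$, it follows from $Q_2=Q_1$. For $j\ge2$, the previous step and the monotonicity of the pseudometrics give $d_{j-1}(Q_j,\Lambda_j(x))\le\gamma\ell_j$. Fact (F2) adds at most $\gamma\ell_j$.

Given (1), step $j$ can fail in only two ways.

- *The element $y$ is one of the exceptions in Lemma 8.* Given its sampler, $y$ is uniform in $\mathcal Y$. This has probability at most $2\kappa m_j\le2/\gamma$.
- *The point $Q_{j+1}$ is not popular for $y$.* Condition on the path from $w_{t+1}$ down to $w_{j+1}$. This fixes $y$ and the candidates in (F3), while $x=f_k(y)$ for a uniform label $k$. If $\mathcal A$ is still possible, there are at most $2\gamma$ candidates. Each unpopular candidate satisfies (1) for less than a $2\delta$ fraction of the labels. This has probability at most $4\gamma\delta=4/\gamma$.

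So $\mathcal A$ holds and all steps succeed with probability at least $\Pr[\mathcal A]-6(t+1)/\gamma$.

The set $V_{t+1}$ is a single point, so there is a single final list $\Lambda$. When all steps succeed, (F2) gives
$$d_t(z_{t+1},\Lambda)\le\gamma L+\gamma L=128\gamma\ell_t .$$
The vertex $[z_{t+1}]_t$ is uniform among the $\beta$ vertices of $\Gamma_t$. That graph has degree $2D$, and all its edges have length $\ell_t$. The displayed event therefore has probability at most
$$m_{t+1}(2D+1)^{128\gamma}/\beta\le1/D.$$
Hence $\Pr[\mathcal A]\le6(t+1)/\gamma+1/D<1/4$. ∎

**Proof of Lemma 11.** Let $R_p$ be the ring of series $\psi(h_p)$, where $\psi$ ranges over real formal power series.

Let $\partial$ be a derivation of $\mathbb R$ over $\mathbb Q$, acting on series coefficientwise. It annihilates the input variables and the forms $\zeta_c$, and it satisfies
$$\partial\big(\varphi(h)\big)=(\partial\varphi)(h)+\sum_a\varphi_a(h)\,\partial h_a,$$
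where $\varphi_a$ is the $a$-th partial derivative of $\varphi$. Apply this identity to each step of the plan in turn. It shows that $(\partial g)(\zeta)$ belongs to a finite sum
$$\mathcal M=\sum_jC_jR_{p_j},\qquad C_j\in\mathbb F,$$
that does not depend on $\partial$.

In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements. So $\partial g$ can be any power series. In particular, $\exp(\theta\cdot\zeta)\in\mathcal M$ for every $\theta\in\mathbb R^m$.

Suppose the lemma fails. For each $p$, choose a vector over $\mathbb F$ that is orthogonal to $W_p$ but not to every $\nabla\zeta_c$. Regard it as a vector field $\xi_p$. It annihilates $R_p$, and $\xi_p\zeta\ne0$.

For $C\ne0$, the operator $\xi_p-(\xi_pC)/C$ annihilates $CR_p$. It maps any other term $C'R_p$ into a single term $C''R_p$. By the chain rule, it maps a term $C'R_{p'}$ of another node into a finite sum of terms of that node. We can therefore eliminate the nodes one at a time. This produces a finite product $\mathcal D$ of operators $\xi_p-a$, with $a\in\mathbb F$, that annihilates $\mathcal M$.

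However, $\mathcal D\exp(\theta\cdot\zeta)=P(\theta)\exp(\theta\cdot\zeta)$ for a polynomial $P$ over $\mathbb F$. Its top-degree part is a product of nonzero linear forms $\theta\cdot\xi_p\zeta$. So $P$ cannot vanish on all of $\mathbb R^m$, a contradiction. ∎

**Proof of Theorem 10.** For runtime 1, switch $u$ receives $x_u$ and sends $\zeta_{u,c}$ to $u+e_c$. Each switch then evaluates $g$ and delivers the result.

For the last claim, let each compute node run the steps of its own switch. The cube links keep their loads. Each access link carries at most $mT$ words per element, so the runtime is at most $sT$.

Now take a host-based plan on $q$ elements with runtime $T$. For element $i$ and node $v$, let $p_i(v)$ be a node supplied by Lemma 11. Let $n_i(u,p)$ count the neighbors $v$ of $u$ with $p_i(v)=p$. Then $W_p$ contains $\min(s,n_i(u,p))$ independent directions among the variables of $x_u$ in element $i$. Node $p$ has $qs$ inputs and receives at most $Tqs$ words. Hence
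$$\sum_{i,u,p}\min(s,n_i(u,p))\le qNs(1+T).\tag{2}$$

Let $Z_i(u)$ be the set of coordinates in which $u$ differs from some $p$ with $n_i(u,p)\ge s$. Consider a half-cube $H$ obtained by fixing one coordinate. The space $\sum_{p\in H}W_p$ is spanned by the gradients of the inputs in $H$ and of at most $TqN/2$ entering words. Each pair $(i,u)$ with $u\notin H$ and $n_i(u,p)\ge s$ for some $p\in H$ contributes $s$ dimensions beyond those inputs. Summing over the $2m$ half-cubes gives
$$\sum_{i,u}|Z_i(u)|\le TqNm/s=TqNs.\tag{3}$$

Count the $qNm$ triples $(i,u,v)$ with $v=u+e_c$ for some $c$, and write $p=p_i(v)$.

- By (2), at most $qNs(1+T)$ triples have $n_i(u,p)<s$.
- By (3), at most $TqNs$ have $n_i(u,p)\ge s$ and $p_c\ne u_c$.
- By (3), at most $4TqNs$ have $|Z_i(u)|\ge m/4$.

Every remaining triple has $p_c\ne v_c$. Suppose $(i,u,v)$ and $(i,u',v)$ are distinct remaining triples, and $u'=v+e_{c'}$. Then $p_{c'}\ne v_{c'}=u_{c'}$, so $c'\in Z_i(u)$. Thus at most $m/4+1$ triples remain for each $(i,v)$.

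Altogether $m\le s(1+6T)+m/4+1$, which gives $T\ge s/8-1$. ∎

**Proof of Theorem 12.** With multicast, each leader sends its input once, and the switch copies it to the next group.

Take a host-based plan with runtime $T$. Let the inputs be independent and uniform, and normalize entropy so that $H(x_i)=1$. Let $Y$ consist of all words received by group 1. Then $H(Y)\le wT$.

The variables $Z_i=(Y,x_1,\dots,x_{i-1})$ determine everything received by groups $1,\dots,i$. They also determine everything sent by the non-leaders of group $i$.

Each of the $w-1$ non-leaders of group $i+1$ has no input and must recover $x_i$. So it receives words of entropy at least $H(x_i\mid Z_i)$ directly from leader $i$. The switch does not copy, so these words use the leader's link separately for each receiver. Hence $T\ge(w-1)H(x_i\mid Z_i)$.

Summing over $i$ and using the chain rule,
$$kT\ge(w-1)\,H(x_1,\dots,x_k\mid Y)\ge(w-1)(k-wT).$$
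Substituting $k=w(w-1)$ gives $T\ge(w-1)/2$. ∎
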